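\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{aremark}[theorem]{Remark}
\newenvironment{remark}{\begin{aremark}\rm}{\end{aremark}}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}_{rd}}
\newcommand{\LL}{\mathcal{L}_{rd}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\al}{\alpha}
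\newcommand{\be}{\beta}

\begin{document}

\title{On the Marchenko--Pastur and effective medium laws\\
for springs joining actual points:\\ a quasi-polynomial barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the block Laplacian and the block adjacency matrix of $r$ points of $\R^d$ joined by $m$ springs, as $d\to\infty$ and $2m/(rd)\to c>0$. On an Erd\H{o}s--R\'enyi graph with independent uniform spring directions, their spectra are known to follow the Marchenko--Pastur law, of mean $c$, and the effective medium law, of second moment $c$. We study how closely these laws can be approached when every spring is directed along the segment between its ends. If $\log r\le(\tau+o(1))\log^2d$, then, for every graph and every placement of the points, these two moments of the limiting distributions are at most $c\theta$ and $c\theta^2$, where
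$$
\theta=\tfrac12\big(1+e^{-1/(4\tau)}\big).
$$
Both bounds are attained for $\tau=0$ and for $\tau=1/(2\log q)$, where $q$ is $2$ or an odd prime power. On Erd\H{o}s--R\'enyi graphs the bounds hold almost surely with $\theta=1/2$, however large $r$ is. On suitable other graphs the two laws do occur with $\log r\le(\log d)^{\omega}$, where $\omega\to\infty$ arbitrarily slowly.
\end{abstract}

\section{Introduction}
\label{s:intro}

The papers \cite{CKMZ,PC,DL} deal with two block matrices which model the vibrations of an amorphous solid. Let $(\xi_{k\ell})_{k,\ell=1}^r$ be the adjacency matrix of a simple graph with $r$ vertices and $m$ edges, and let every edge carry a unit vector $\vv^{k\ell}=-\vv^{\ell k}\in\R^d$. Put
\begin{equation}\label{AL}
\A=\big(\xi_{k\ell}\vv^{k\ell}\vv^{k\ell\,T}\big)_{k,\ell=1}^r,\quad
\LL=\big(\delta_{k\ell}W_k\big)_{k,\ell=1}^r-\A,\quad
W_k=\sum_{\ell}\xi_{k\ell}\vv^{k\ell}\vv^{k\ell\,T}.
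\end{equation}
The edges stand for springs, and the vectors $\vv^{k\ell}$ for their directions. We write $N_\M$ for the empirical spectral distribution of a symmetric matrix $\M$, and we work in the regime
\begin{equation}\label{reg}
d\to\infty,\qquad \frac{2m}{rd}\to c\in(0,\infty).
\end{equation}
Since $\Tr\LL=\Tr\A^2=2m$, the sequences $N_{\LL}$ and $N_{\A}$ are tight.

Suppose first that the graph is an Erd\H{o}s--R\'enyi graph and that the directions are independent and uniform on the sphere. Pernici and Cicuta \cite{PC} proved the conjecture of \cite{CKMZ} that the limits are then the Marchenko--Pastur law $N_\cL$ and the effective medium law $N_\cA$. These are the probability measures whose Stieltjes transforms $f(z)=\int(\lambda-z)^{-1}N(d\lambda)$ satisfy
\begin{equation}\label{fAfL}
1+zf_\cL=\frac{cf_\cL}{1+2f_\cL},\qquad 1+zf_\cA=-\frac{cf_\cA^2}{1-f_\cA^2}.
\end{equation}
In particular,
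\begin{equation}\label{mom}
\int\lambda\,N_\cL(d\lambda)=\int\lambda^2N_\cA(d\lambda)=c.
\end{equation}
Dembczak-Ko{\l}odziejczyk and Lytova \cite[Theorems 1.4, 1.5]{DL} obtained convergence in probability for all independent, normalized, isotropic, bounded vectors with concentrated quadratic forms. Their theorems cover the whole regime (\ref{reg}), so that $r$ may be as small as a multiple of $d$. Further universality results, again for independent blocks, are given in \cite{CP}.

In a system of points joined by springs, the directions are functions of the positions, and so they are dependent. By a {\it network} we mean a graph together with distinct points $\xx_1,\dots,\xx_r\in\R^d$, the directions in (\ref{AL}) being
\begin{equation}\label{dir}
\vv^{k\ell}=\frac{\xx_\ell-\xx_k}{\|\xx_\ell-\xx_k\|}.
\end{equation}
We ask how much of the theorems of \cite{DL} can hold for networks. The graph and the points may both be chosen as favourably as possible.

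The obstruction is that a vanishing fraction of the eigenvalues can carry a part of the trace to infinity. The closest earlier result we know comes from rigidity theory, where $\LL$ with directions (\ref{dir}) is called the stiffness matrix \cite{JT}. Lew, Nevo, Peled and Raz \cite{LNPR} showed that for the complete graph its $r$ largest eigenvalues carry at least one third of the trace. For general graphs there need be no such loss: the edges of the cube $\{0,1\}^d$ give $\|\LL\|_{op}=2$. The cube, however, has exponentially many points. We show that the number of points alone forces a loss, whatever the graph, and that the smallest possible loss begins to decrease at the scale $\log r\asymp\log^2d$. All logarithms without a subscript are natural.

We consider networks satisfying either one of the following conditions.
\medskip

\noindent{\bf Assumption 1.} {\it For some $\tau\in[0,\infty)$ we have $\limsup_{d\to\infty}\log r/\log^2d\le\tau$.}
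\medskip

\noindent{\bf Assumption 2.} {\it For some $p=p_d\in(0,1]$ we have}
\begin{equation}\label{cut}
\max_{s,t\in\{-1,1\}^r}\Big|\sum_{k,\ell=1}^r(\xi_{k\ell}-p)s_kt_\ell\Big|=o(pr^2),\quad d\to\infty.
\end{equation}

\begin{remark}\label{r:ER}
Erd\H{o}s--R\'enyi graphs with edge probability $p$, where $pr/d\to c$, satisfy (\ref{reg}) and Assumption 2 almost surely. Indeed, the diagonal contributes at most $pr$ to (\ref{cut}). By Bernstein's inequality and a union bound, the rest exceeds $(pr)^{-1/4}pr^2$ with probability at most $2\cdot4^r\exp(-r\sqrt{pr}/6)$ for large $d$, and these bounds are summable in $d$.
\end{remark}

Our main result is deterministic.

\begin{theorem}\label{t:1}
Consider any sequence of networks satisfying (\ref{reg}) and Assumption 1. Let $\nu_\cL$ and $\nu_\cA$ be weak limit points of $N_{\LL}$ and $N_{\A}$. Then
\begin{equation}\label{main}
\int\lambda\,\nu_\cL(d\lambda)\le c\theta\quad\text{and}\quad\int\lambda^2\nu_\cA(d\lambda)\le c\theta^2,
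\end{equation}
where
\begin{equation}\label{theta}
\theta=\theta(\tau):=\frac{1+e^{-1/(4\tau)}}{2},\qquad\theta(0):=\frac12.
\end{equation}
In particular, neither $N_{\LL}\to N_\cL$ nor $N_{\A}\to N_\cA$ is possible for networks in regime (\ref{reg}), unless $\log r/\log^2d\to\infty$.
\end{theorem}

Thus, if $r$ is polynomial in $d$, at least half of the trace of $\LL$ is always lost in the limit. For the graphs studied in \cite{CKMZ,PC,DL}, a larger number of points does not help, even if the points are placed after the graph has been drawn.

\begin{theorem}\label{t:2}
For any sequence of networks satisfying (\ref{reg}) and Assumption 2, the bounds (\ref{main}) hold with $\theta=1/2$.
\end{theorem}

We turn to examples. Denote by $N^\theta_\cL$ and $N^\theta_\cA$ the images of $N_\cL$ and $N_\cA$ under the map $\lambda\mapsto\theta\lambda$. By (\ref{mom}), they turn both inequalities in (\ref{main}) into equalities.

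\begin{theorem}\label{t:3}
Let $c>0$. In each of the following cases there is a sequence of networks satisfying (\ref{reg}) for which $N_{\LL}\to N_\cL^\theta$ and $N_{\A}\to N_\cA^\theta$ weakly.
\smallskip

(i) $\theta=1/2$, and $r$ is any sequence with $r/(d\log d)\to\infty$. Here one can take an Erd\H{o}s--R\'enyi graph with $pr/d\to c$ and iid standard Gaussian points independent of it; the convergence then holds in probability.
\smallskip

(ii) $\theta=\theta(\tau)=(1+q^{-1/2})/2$, and Assumption 1 holds with $\tau=1/(2\log q)$, where $q=2$ or $q$ is a power of an odd prime.
\smallskip

(iii) $\theta=1$, and $\log r\le(\log d)^{\omega_d}$ for large $d$, where $\omega_d\to\infty$ is any given sequence.
\end{theorem}

\begin{remark}
1. Theorem \ref{t:2} is therefore sharp, and Theorem \ref{t:1} is sharp for $\tau=0$ and for the infinitely many values of $\tau$ in (ii). By (\ref{mom}) and (\ref{main}), the Wasserstein distances to the two laws satisfy
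$$
\mathcal W_1(\nu_\cL,N_\cL)\ge c(1-\theta),\qquad \mathcal W_2(\nu_\cA,N_\cA)\ge\sqrt c\,(1-\theta).
$$
Equality holds for $N^\theta_\cL$ and $N^\theta_\cA$. In the cases just listed, these are thus the exact least distances which networks can achieve.

2. In example (i), every $\vv^{k\ell}$ is uniform on the sphere, and the directions of pairwise disjoint edges are independent. All hypotheses of \cite[Theorems 1.4, 1.5]{DL} hold except the mutual independence of the directions, and both conclusions fail.

3. We do not know whether (\ref{theta}) is optimal for the other values of $\tau$. For the exact realization of $N_\cL$ and $N_\cA$, a gap remains between the necessary condition $\log r/\log^2d\to\infty$ and the construction in (iii).
\end{remark}

Sections \ref{s:t1}, \ref{s:t2} and \ref{s:t3} contain the proofs of Theorems \ref{t:1}, \ref{t:2} and \ref{t:3}. The main step is Lemma \ref{l:key}, a bound on the spectral radius of a graph drawn in Euclidean space.

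\section{Proof of Theorem \ref{t:1}}
\label{s:t1}

We discard $o(d)$ directions at a typical vertex, which does not affect the limits, and look at what remains of each spring at its two ends. Given orthogonal projections $Q_1,\dots,Q_r$ in $\R^d$ and $\mu>0$, call an edge $\{k,\ell\}$ {\it $\mu$-heavy} if
$$
\|Q_k\vv^{k\ell}\|^2+\|Q_\ell\vv^{k\ell}\|^2>1+\mu.
$$
Lemma \ref{l:red} reduces the theorem to counting heavy edges. Lemma \ref{l:key} treats heavy edges of nearly equal length, and Lemma \ref{l:scales} sums over the lengths.

\begin{lemma}\label{l:red}(Reduction to heavy edges.)
Suppose that (\ref{reg}) holds, that $\sum_k\rank(I-Q_k)=o(rd)$, and that the number of $\mu$-heavy edges is $o(rd)$. Then (\ref{main}) holds with $\theta=(1+\mu)/2$.
\end{lemma}

\begin{proof}
Let $\Q$ be the block diagonal matrix with blocks $Q_k$. For any $\M$ we have $\rank(\M-\Q\M\Q)\le2\rank(I-\Q)=o(rd)$. By interlacing, passing from $\LL$, $\A$ to $\Q\LL\Q$, $\Q\A\Q$ does not change the weak limit points. Moreover,
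\begin{align*}
\Tr\Q\LL\Q&=\sum_{k<\ell}\xi_{k\ell}\big(\|Q_k\vv^{k\ell}\|^2+\|Q_\ell\vv^{k\ell}\|^2\big)\le2m\theta+o(rd),\\
\Tr(\Q\A\Q)^2&=2\sum_{k<\ell}\xi_{k\ell}\|Q_k\vv^{k\ell}\|^2\|Q_\ell\vv^{k\ell}\|^2\le2m\theta^2+o(rd).
\end{align*}
It remains to note that $\Q\LL\Q\ge0$ and that the integrals of $|\lambda|$ and $\lambda^2$ are lower semicontinuous under weak convergence.
\end{proof}

The next proof compares the numbers of closed walks of lengths $h$ and $h+2$. Such comparisons are a familiar tool of extremal graph theory, see \cite{Ja}. The geometry enters through the fact that the edge vectors along a closed walk sum to zero.

\begin{lemma}\label{l:key}(Spectral radius.)
Let $0<\rho<\mu<1$. Let $A$ be the adjacency matrix of a graph on $r\ge2$ points $\xx_k\in\R^d$, with degrees at most $\Delta$ and edges of length at most $1$. Given orthogonal projections $Q_k$, put
$$
w_{k\ell}=A_{k\ell}(\xx_\ell-\xx_k),\qquad b_{k\ell}=Q_kw_{k\ell}.
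$$
Suppose that $\|\sum_\ell b_{k\ell}b_{k\ell}^T\|_{op}\le K$ for every $k$, and that $\|b_{k\ell}\|^2+\|b_{\ell k}\|^2\ge1+\mu$ for every edge. Then
$$
\|A\|_{op}\le C\sqrt{K\Delta}\,\exp\sqrt{\log r\,\log(1/\rho)},
$$
where $C$ depends only on $\rho$ and $\mu$.
\end{lemma}

\begin{proof}
We may assume that $A\neq0$. Put $M_h=\Tr A^h$. We claim that there is an even $h_0=h_0(\rho,\mu)$ such that
\begin{equation}\label{ratio}
M_{h+2}\le K\Delta\rho^{-h}M_h\quad\text{for all even }h\ge h_0.
\end{equation}
This implies the lemma. Indeed, by the Cauchy--Schwarz inequality, $M_{h+2}/M_h$ is non-decreasing along even $h$. Hence $M_{h+2}\le K\Delta\rho^{-h_0-h}M_h$ for all even $h\ge0$. Since $M_0=r$, multiplying these inequalities for $h=0,2,\dots,2L-2$ gives
$$
\|A\|_{op}^2\le M_{2L}^{1/L}\le\rho^{-h_0}K\Delta\,r^{1/L}\rho^{-(L-1)},
$$
and it suffices to take $L=\big\lceil\sqrt{\log r/\log(1/\rho)}\,\big\rceil$.

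To prove (\ref{ratio}), fix an even $h\ge2$ so large that $\rho^{h/2}<1/h$, and suppose that
\begin{equation}\label{contra}
K\Delta M_h<\rho^hM_{h+2}.
\end{equation}
We show that $h$ is then bounded in terms of $\rho$ and $\mu$.
\medskip

{\it Step 1. A seminorm.} For a function $\psi$ on ordered adjacent pairs, put
$$
\langle\psi\rangle=M_{h+2}^{-1}\sum_{k,\ell}A_{k\ell}(A^{h+1})_{k\ell}\,\psi_{k\ell}.
$$
This is the mean with respect to a probability measure which is symmetric in $k$ and $\ell$. Therefore
\begin{equation}\label{vt}
\vartheta:=\langle\|b\|^2\rangle\in[(1+\mu)/2,\,1].
\end{equation}
Let $(\phi_\al)_\al$ be a real orthonormal eigenbasis of $A$, with eigenvalues $\sigma_\al$. For an $r\times r$ array $F=(F_{k\ell})$ of vectors of $\R^d$, define
$$
F^*_{k\ell}=F_{\ell k},\qquad
\widehat F_{\al\be}=\sum_{k,\ell}\phi_\al(k)F_{k\ell}\phi_\be(\ell),\qquad
[F]^2=M_{h+2}^{-1}\sum_{\al,\be}\sigma_\al^h\|\widehat F_{\al\be}\|^2.
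$$
As $h$ is even, $[\,\cdot\,]$ is a seminorm. By Parseval's identity,
\begin{equation}\label{pars}
M_{h+2}[F]^2=\sum_\al\sigma_\al^h\sum_\ell\Big\|\sum_k\phi_\al(k)F_{k\ell}\Big\|^2
=\sum_{k,k',\ell}(A^h)_{kk'}(F_{k\ell},F_{k'\ell}).
\end{equation}
If $F$ vanishes off the edges, then $2(F_{k\ell},F_{k'\ell})\le A_{k'\ell}\|F_{k\ell}\|^2+A_{k\ell}\|F_{k'\ell}\|^2$. The entries of $A^h$ are non-negative, so for such $F$
\begin{equation}\label{pos}
[F]^2\le\langle\|F\|^2\rangle.
\end{equation}

{\it Step 2. The seminorms of $b^*$, $w$ and $b$.} By the hypothesis on $K$,
$$
\sum_\ell\Big\|\sum_k\phi_\al(k)b_{\ell k}\Big\|^2\le K\sum_{\ell,k}A_{\ell k}\phi_\al(k)^2\le K\Delta.
$$
Hence (\ref{pars}) and (\ref{contra}) give
\begin{equation}\label{bstar}
[b^*]\le\rho^{h/2}<1/h.
\end{equation}
Next, the vector $(w+b^*)_{k\ell}=(I-Q_\ell)w_{k\ell}$ has squared norm at most $1-\|b_{\ell k}\|^2$. By (\ref{pos}) and (\ref{bstar}),
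\begin{equation}\label{w}
[w]\le\sqrt{1-\vartheta}+1/h.
\end{equation}
Finally,
$$
\|b_{k\ell}-b_{\ell k}\|\ge(b_{k\ell}-b_{\ell k},w_{k\ell})=\|b_{k\ell}\|^2+\|b_{\ell k}\|^2,
$$
so $\langle\|b-b^*\|^2\rangle\ge4\vartheta^2$ by Jensen's inequality. With $t=2\vartheta-1\in(0,1]$, this reads $\langle(b,b^*)\rangle\le-t\vartheta$. It follows that
$$
\langle\|b+tb^*\|^2\rangle\le\vartheta(1-t^2)=4\vartheta^2(1-\vartheta).
$$
Using (\ref{pos}) and (\ref{bstar}) once more, we get
\begin{equation}\label{b}
[b]\le B:=2\vartheta\sqrt{1-\vartheta}+1/h.
\end{equation}

{\it Step 3. Closing the walk.} Put $X_{\al\be}=\sum_k\phi_\al(k)\phi_\be(k)\xx_k$. For every $i\ge1$, the array $(A^i)_{k\ell}(\xx_\ell-\xx_k)$ has the transform $(\sigma_\al^i-\sigma_\be^i)X_{\al\be}$. In particular, $\widehat w_{\al\be}=(\sigma_\al-\sigma_\be)X_{\al\be}$. Since $\|b_{k\ell}\|^2=(b_{k\ell},\xx_\ell-\xx_k)$, Parseval's identity yields
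$$
\vartheta M_{h+2}=\sum_{\al,\be}(\sigma_\al^{h+1}-\sigma_\be^{h+1})(\widehat b_{\al\be},X_{\al\be}),
$$
that is,
\begin{equation}\label{close}
\vartheta=\sum_{j=0}^hS_j,\qquad
S_j=M_{h+2}^{-1}\sum_{\al,\be}\sigma_\al^{h-j}\sigma_\be^j(\widehat b_{\al\be},\widehat w_{\al\be}).
\end{equation}
By H\"older's inequality, for every array $F$ and $0\le i\le h$,
\begin{equation}\label{hold}
M_{h+2}^{-1}\sum_{\al,\be}|\sigma_\al|^{h-i}|\sigma_\be|^i\|\widehat F_{\al\be}\|^2\le[F]^{2-2i/h}[F^*]^{2i/h}.
\end{equation}
If $j\le h/2$, apply the Cauchy--Schwarz inequality to $S_j$, attaching the factor $|\sigma_\al|^{h/2}$ to $\widehat w_{\al\be}$ and the remaining factors to $\widehat b_{\al\be}$. Then (\ref{hold}) with $i=2j$, (\ref{bstar}), and the inequality $B\ge1/h$ give
$$
|S_j|\le[w]\,B^{1-2j/h}\rho^j\le[w]\,B\,(\rho h^{2/h})^j.
$$
If $j>h/2$, attach $|\sigma_\be|^{h/2}$ to $\widehat b_{\al\be}$ and the remaining factors to $\widehat w_{\al\be}$. Since $w^*=-w$, (\ref{hold}) with $i=2j-h$ gives
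$$
|S_j|\le[b^*][w]\le\rho^{h/2}[w].
$$
Note that $\rho h^{2/h}<1$. Summing over $j$ and using (\ref{w}) and (\ref{b}), we obtain
$$
\vartheta\le\Big(\sqrt{1-\vartheta}+\frac1h\Big)\Big(\frac{2\vartheta\sqrt{1-\vartheta}+1/h}{1-\rho h^{2/h}}+h\rho^{h/2}\Big)
\le\frac{2\vartheta(1-\vartheta)}{1-\rho}+\varepsilon_h,
$$
where $\varepsilon_h$ depends only on $\rho$ and $h$ and tends to $0$ as $h\to\infty$. By (\ref{vt}), $2(1-\vartheta)\le1-\mu$ and $\vartheta\ge1/2$. Therefore
$$
\varepsilon_h\ge\frac{\mu-\rho}{2(1-\rho)}.
$$
This bounds $h$ in terms of $\rho$ and $\mu$, and proves (\ref{ratio}).
\end{proof}

The lengths of the springs may range over many more than $\log r$ scales. We charge a vertex only for the scales at which the number of points around it doubles, an idea from the theory of metric embeddings (cf.\ \cite{KLMN}).

\begin{lemma}\label{l:scales}(Summation over the lengths.)
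Let $0<\rho<\mu<1$ and $0<K\le\Delta$. Consider a network and orthogonal projections $Q_k$ such that $\|Q_kW_kQ_k\|_{op}\le K$ for all $k$, and $Q_k=0$ whenever the degree of $k$ exceeds $\Delta$. Then the number of $\mu$-heavy edges is at most
$$
C\,r\log r\,\sqrt{K\Delta}\,\exp\sqrt{\log r\,\log(1/\rho)},
$$
where $C$ depends only on $\rho$ and $\mu$.
\end{lemma}

\begin{proof}
At each end $k$ of a heavy edge we have $\|Q_k\vv^{k\ell}\|^2>\mu$, so the degree of $k$ is at most $\Delta$. Put $\mu'=(\rho+\mu)/2$ and $a=\sqrt{(1+\mu)/(1+\mu')}\in(1,2)$. For $i\in\mathbb Z$, let $E_i$ be the set of heavy edges with length in $(a^{i-1},a^i]$. Lemma \ref{l:key}, with $\mu'$ in place of $\mu$, applies to the graph $E_i$ on the points $a^{-i}\xx_k$. Hence this graph has spectral radius at most
$$
\Lambda=C'\sqrt{K\Delta}\,\exp\sqrt{\log r\,\log(1/\rho)},\qquad C'=C'(\rho,\mu).
$$

Let $n_k(t)$ be the number of points of the network in the closed ball of radius $t$ about $\xx_k$. Fix $i$, put $R=a^i$ and $\gamma=\sqrt\mu/16$, and let
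$$
V_i=\{k:\ n_k(3R)\ge2n_k(\gamma R)\}.
$$
We observe that
\begin{equation}\label{act}
2\gamma R<\|\xx_\ell-\xx_{\ell'}\|\le2R\quad\Longrightarrow\quad\ell\in V_i\ \text{ or }\ \ell'\in V_i.
\end{equation}
Indeed, the balls of radius $\gamma R$ about these two points are disjoint, and both lie in the ball of radius $3R$ about either point. The centre of the less populated one belongs to $V_i$.

The edges of $E_i$ have length in $(R/2,R]$, so by (\ref{act}) each of them has an end in $V_i$. At most $\Lambda|V_i|/2$ of them have both ends there. Now fix $k\in V_i$, and let $\ell_1,\dots,\ell_s$ be its neighbours in $E_i$ outside $V_i$, with $s\ge1$. Their mutual distances are at most $2R$, and hence at most $2\gamma R$ by (\ref{act}). Consequently,
$$
\|\vv^{k\ell_j}-\vv^{k\ell_1}\|\le\frac{2\cdot2\gamma R}{R/2}=\frac{\sqrt\mu}2 .
$$
The unit vector $\uu=Q_k\vv^{k\ell_1}/\|Q_k\vv^{k\ell_1}\|$ thus satisfies $(\uu,\vv^{k\ell_j})\ge\sqrt\mu/2$ for all $j$. Since $Q_k\uu=\uu$, we get $s\mu/4\le(W_k\uu,\uu)\le K$. This shows that
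$$
|E_i|\le(\Lambda/2+4K/\mu)|V_i|.
$$

Finally, choose an integer $L=L(\rho,\mu)$ with $a^L\ge3/\gamma$. When $i$ runs over a residue class modulo $L$, the intervals $(\gamma a^i,3a^i]$ are disjoint. The function $n_k$ is non-decreasing with values in $[1,r]$, so it doubles on at most $\log_2r$ of them. Thus $\sum_i|V_i|\le Lr\log_2r$, and the lemma follows.
\end{proof}

\noindent{\it End of the proof of Theorem \ref{t:1}.} Take $K=\log d$ and $\Delta=d\log d$. Let $Q_k=0$ if $\deg k>\Delta$, and otherwise let $Q_k$ be the spectral projection of $W_k$ corresponding to $[0,K]$. Since $\Tr W_k=\deg k$, in both cases $\rank(I-Q_k)\le(\deg k)/K$. Hence
$$
\sum_k\rank(I-Q_k)\le2m/K=o(rd).
$$
Fix $\rho$ and $\mu$ with $2\theta(\tau)-1<\rho<\mu<1$. Then $\tau\log(1/\rho)<1/4$. By Lemma \ref{l:scales} and Assumption 1, the number of $\mu$-heavy edges is at most
$$
r\,d^{\,1/2+\sqrt{\tau\log(1/\rho)}+o(1)}=o(rd).
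$$
Lemma \ref{l:red} gives (\ref{main}) with $\theta=(1+\mu)/2$, and we let $\mu$ decrease to $2\theta(\tau)-1$. The argument applies along any subsequence of dimensions, so the last assertion of the theorem follows from (\ref{mom}) and $\theta(\tau)<1$. \qed

\section{Proof of Theorem \ref{t:2}}
\label{s:t2}

We again use Lemma \ref{l:red}, with different projections. As in \cite{GV}, sums over the edges are compared with sums over all pairs by means of Grothendieck's inequality. It states that, for a real matrix $(z_{k\ell})$ and vectors $\Phi_k,\Psi_\ell$ in the unit ball of a real Hilbert space,
$$
\Big|\sum_{k,\ell}z_{k\ell}(\Phi_k,\Psi_\ell)\Big|\le2\max_{s,t\in\{-1,1\}^r}\Big|\sum_{k,\ell}z_{k\ell}s_kt_\ell\Big|.
$$
By Assumption 2 we therefore have
\begin{equation}\label{gro}
\sum_{k,\ell}\xi_{k\ell}\kappa_{k\ell}=p\sum_{k,\ell}\kappa_{k\ell}+o(pr^2),
\end{equation}
uniformly over positive semidefinite matrices $(\kappa_{k\ell})$ with diagonal entries at most $1$. In particular, $pr^2\sim2m\sim crd$.

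Put $s=\lceil\sqrt d\,\rceil$. There is a non-empty set $S$ of at most $s$ vertices such that the distances $h_k=\min_{j\in S}\|\xx_k-\xx_j\|$ satisfy
\begin{equation}\label{net}
\big|\{(k,\ell):\ \|\xx_k-\xx_\ell\|<h_k\}\big|\le r^2/(s+1).
\end{equation}
To see this, choose $\ell$ and the $s$ elements of $S$ independently and uniformly. By symmetry, $\xx_\ell$ is strictly the closest of these $s+1$ points to a given $\xx_k$ with probability at most $1/(s+1)$.

Fix $\gamma\in(0,1/2)$, and call an edge $\{k,\ell\}$ {\it short} if $\|\xx_k-\xx_\ell\|<\gamma\max(h_k,h_\ell)$. To count the short edges, put
$$
\kappa_{k\ell}=\int_0^\infty\mathbf 1_{[h_k,eh_k]}(t)\,\mathbf 1_{[h_\ell,eh_\ell]}(t)\exp\Big(-\frac{\|\xx_k-\xx_\ell\|^2}{\gamma^2t^2}\Big)\frac{dt}t .
$$
This matrix is positive semidefinite, because the Gaussian kernel is, and its entries lie in $[0,1]$. For a short edge with $h_k\ge h_\ell$, the triangle inequality gives $h_\ell>h_k/2$, so that $\kappa_{k\ell}\ge(1-\log2)/e>1/10$. On the other hand, if $\|\xx_k-\xx_\ell\|\ge h_k$, then $\kappa_{k\ell}\le\exp(-(e\gamma)^{-2})\le e^2\gamma^2$. By (\ref{gro}) and (\ref{net}), the number of short edges is at most
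\begin{equation}\label{short}
(10e^2\gamma^2+o(1))\,pr^2.
\end{equation}

We now define the projections. Write $\xx_k=\xx_{j(k)}+h_k\uu_k$, where $j(k)\in S$ and $\|\uu_k\|=1$. Let $E$ be the linear span of the points $\xx_j$, $j\in S$, and of the eigenvectors of $\sum_k\uu_k\uu_k^T$ with eigenvalues greater than $r/s$. Then $\dim E\le2s$. Let $\ba_k$ be the orthogonal projection of $\uu_k$ onto $E^\perp$, and let $Q_k$ be the orthogonal projection onto $(E+\R\ba_k)^\perp$. These projections do not depend on $\gamma$, and $\rank(I-Q_k)\le2s+1=o(d)$.

The matrix $\sum_k\ba_k\ba_k^T$ has norm at most $r/s$ and trace at most $r$, whence $\sum_{k,\ell}(\ba_k,\ba_\ell)^2\le r^2/s$. Applying (\ref{gro}) to the Gram matrix of the vectors $\ba_k\otimes\ba_k$, we get
\begin{equation}\label{aa}
\sum_{k,\ell}\xi_{k\ell}(\ba_k,\ba_\ell)^2=o(pr^2).
\end{equation}
The projection of $\xx_k$ onto $E^\perp$ is $h_k\ba_k$. Hence
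$$
\|Q_k(\xx_\ell-\xx_k)\|\le h_\ell\|\ba_\ell\|\quad\text{and}\quad\|\xx_k-\xx_\ell\|\ge\|h_k\ba_k-h_\ell\ba_\ell\|.
$$
For an edge which is not short, this gives
\begin{align*}
\|Q_k\vv^{k\ell}\|^2+\|Q_\ell\vv^{k\ell}\|^2
&\le\frac{h_k^2\|\ba_k\|^2+h_\ell^2\|\ba_\ell\|^2}{\|\xx_k-\xx_\ell\|^2}\\
&\le1+\frac{2h_kh_\ell(\ba_k,\ba_\ell)}{\|\xx_k-\xx_\ell\|^2}
\le1+\frac{2|(\ba_k,\ba_\ell)|}{\gamma^2}.
\end{align*}
So, for any $\mu>0$, a $\mu$-heavy edge either is short or satisfies $|(\ba_k,\ba_\ell)|>\mu\gamma^2/2$. Since $\gamma$ is arbitrarily small, (\ref{short}) and (\ref{aa}) show that there are $o(rd)$ heavy edges. We apply Lemma \ref{l:red} and let $\mu\to0$. \qed

\section{Extremal networks. Proof of Theorem \ref{t:3}}
\label{s:t3}

We start with a regular graph of degree much larger than $d$, drawn in a space of larger dimension. We then map it to $\R^d$ by a Gaussian matrix and keep a random part of its edges. The resulting directions are dependent, so the theorems of \cite{DL} do not apply. The following variant of their resolvent argument uses independence only for the choice of the edges.

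Let $H$ be a $D$-regular graph on $r$ vertices, and write $k\sim\ell$ for adjacency in $H$. Attach to every ordered pair $k\sim\ell$ a random unit vector $\uu^{k\ell}\in\R^d$, with an arbitrary joint distribution. Let $\xi_{k\ell}=\xi_{\ell k}$ be iid $0/1$ variables with mean $p$, indexed by the edges of $H$ and independent of these vectors. Let $U_{k\ell}$ be the $rd\times2$ matrix with the orthonormal columns $\ee_k\otimes\uu^{k\ell}$ and $\ee_\ell\otimes\uu^{\ell k}$, where $(\ee_k)_k$ is the standard basis of $\R^r$. Put
\begin{equation}\label{M}
\M(J)=\sum_{k\sim\ell,\ k<\ell}\xi_{k\ell}U_{k\ell}JU_{k\ell}^T,\qquad
J_\cL=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
J_\cA=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}.
\end{equation}
Define also
$$
\varepsilon_k=\sup_{\|T\|_{op}\le1}\frac1D\sum_{\ell:\,\ell\sim k}\big|\uu^{k\ell\,T}T\uu^{k\ell}-d^{-1}\Tr T\big|,
$$
where $T$ runs over complex $d\times d$ matrices.

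\begin{lemma}\label{l:conv}(Convergence for dependent vectors.)
Suppose that $D/d\to\infty$, $pD/d\to c$, and $\max_k\E\varepsilon_k\to0$ as $d\to\infty$. Then $N_{\M(J_\cL)}\to N_\cL$ and $N_{\M(J_\cA)}\to N_\cA$ weakly in probability.
\end{lemma}

\begin{proof}
Fix $z$ with $\Im z\ge4+64c$. Let $(J,f)$ be either $(J_\cL,f_\cL(z))$ or $(J_\cA,f_\cA(z))$, so that $|f|\le1/4$. For $2\times2$ matrices $R$ with $\|R\|_{op}\le1/4$, put
$$
\Phi(R)=1-\big((I+JR)^{-1}\big)_{11}.
$$
Since $\|J\|_{op}\le2$, the function $\Phi$ is bounded and $8$-Lipschitz in the operator norm. In both cases (\ref{fAfL}) takes the form $1+zf=c\,\Phi(fI)$.

Let $G=(\M(J)-z)^{-1}$, with $d\times d$ blocks $G_{k\ell}$, and let $g_k=d^{-1}\Tr G_{kk}$. Let $G^{k\ell}$ be the same resolvent with $\xi_{k\ell}$ replaced by $0$, and put $R_{k\ell}=U_{k\ell}^TG^{k\ell}U_{k\ell}$. If $\xi_{k\ell}=1$, the resolvent identity gives $U_{k\ell}^TGU_{k\ell}=R_{k\ell}(I+JR_{k\ell})^{-1}$. Note also that $U_{k\ell}JU_{k\ell}^T$ is symmetric in $k$ and $\ell$. Taking the trace of the $k$-th diagonal block in $I+zG=\M(J)G$, we find
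$$
1+zg_k=\frac1d\sum_{\ell:\,\ell\sim k}\xi_{k\ell}\big(JU_{k\ell}^TGU_{k\ell}\big)_{11}
=\frac1d\sum_{\ell:\,\ell\sim k}\xi_{k\ell}\Phi(R_{k\ell}).
$$
Put $\eta=r^{-1}\sum_k\E|g_k-f|$. As $\E|d^{-1}\sum_\ell\xi_{k\ell}-c|\to0$, subtracting the equation for $f$ gives
\begin{equation}\label{eta}
|z|\eta\le\frac8{rd}\sum_k\sum_{\ell:\,\ell\sim k}\E\,\xi_{k\ell}\|R_{k\ell}-fI\|_{op}+o(1).
\end{equation}
The matrix $R_{k\ell}$ is independent of $\xi_{k\ell}$, and $G^{k\ell}=G$ when $\xi_{k\ell}=0$. Since $p\to0$, for large $d$ we have
$$
\E\,\xi_{k\ell}\|R_{k\ell}-fI\|_{op}=\frac p{1-p}\,\E(1-\xi_{k\ell})\|R_{k\ell}-fI\|_{op}
\le2p\,\E\|U_{k\ell}^TGU_{k\ell}-fI\|_{op}.
$$
We bound the last norm by the sum of the moduli of the four entries. For the first row,
\begin{align*}
\frac1D\sum_{\ell:\,\ell\sim k}|\uu^{k\ell\,T}G_{kk}\uu^{k\ell}-f|&\le\varepsilon_k+|g_k-f|,\\
\frac1D\sum_{\ell:\,\ell\sim k}|\uu^{k\ell\,T}G_{k\ell}\uu^{\ell k}|&\le\Big(\frac1D\sum_\ell\|G_{k\ell}\|_{HS}^2\Big)^{1/2}\le\sqrt{d/D}.
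\end{align*}
The second row is treated by exchanging $k$ and $\ell$. Now (\ref{eta}) yields $|z|\eta\le32c\,\eta+o(1)$, so $\eta\to0$. Thus the Stieltjes transform $r^{-1}\sum_kg_k$ of $N_{\M(J)}$ converges to $f$ in probability at every point of a half-plane. This implies the assertion (see, e.g., \cite{BS}).
\end{proof}

\begin{lemma}\label{l:sph}(Quadratic forms.)
Let $\uu_1,\dots,\uu_n$ be independent and uniform on the unit sphere of $\R^d$. Then
$$
\E\sup_{\|T\|_{op}\le1}\frac1n\sum_{i=1}^n\big|\uu_i^TT\uu_i-d^{-1}\Tr T\big|^2\le\frac4d+\frac{2d\log d}n.
$$
\end{lemma}

\begin{proof}
We use the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tr}: if $Z_i$ are independent positive semidefinite $N\times N$ matrices of norm at most $1$, then
$$
\E\Big\|\sum_iZ_i\Big\|_{op}\le(e-1)\Big\|\sum_i\E Z_i\Big\|_{op}+\log N.
$$
Regard $\Xi_i=\uu_i\uu_i^T-d^{-1}I$ as a vector of $\R^{d^2}$. Its length is at most $1$. For a real symmetric matrix $T$,
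$$
\E(\Xi_i,T)^2=\frac{2\|T\|_{HS}^2+(\Tr T)^2}{d(d+2)}-\frac{(\Tr T)^2}{d^2}\le\frac{2\|T\|_{HS}^2}{d^2},
$$
and $\Xi_i$ is orthogonal to the antisymmetric matrices. Hence the $d^2\times d^2$ matrix $\Sigma=n^{-1}\sum_i\Xi_i\otimes\Xi_i$ satisfies $\E\|\Sigma\|_{op}\le4d^{-2}+2n^{-1}\log d$. The supremum in the lemma is at most $d\|\Sigma\|_{op}$, because $\|T\|_{HS}^2\le d$.
\end{proof}

We now describe the graphs to which these lemmas will be applied. Let $\rho\in[0,1)$. A {\it $\rho$-configuration of degree $D$} is a $D$-regular graph $H$ on distinct unit vectors $\yy_1,\dots,\yy_r$ of some space $\R^{d'}$, with the following two properties. First, $(\yy_k,\yy_\ell)=\rho$ whenever $k\sim\ell$. Second, for every $k$ the $D$ vectors
$$
\nn^{k\ell}=\frac{\yy_\ell-\rho\yy_k}{\sqrt{1-\rho^2}},\qquad\ell\sim k,
$$
either form an orthonormal system or split into two orthonormal systems of equal size.

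\begin{lemma}\label{l:proj}(Projection and thinning.)
For every $d$, take a $\rho_d$-configuration of degree $D$, where $D/(d\log d)\to\infty$ and $(1+\rho_d)/2\to\theta$. Let $Z$ be a $d\times d'$ matrix with iid centered Gaussian entries of variance $1/d$, and put $\xx_k=Z\yy_k$. Keep the edges of $H$ with probability $p$, independently of each other and of $Z$, where $pD/d\to c$. For the resulting networks, $2m/(rd)\to c$, $N_{\LL}\to N_\cL^\theta$ and $N_{\A}\to N_\cA^\theta$ in probability.
\end{lemma}

\begin{proof}
The points $\xx_k$ are almost surely distinct, and the first assertion is the law of large numbers. Put $\uu^{k\ell}=Z\nn^{k\ell}/\|Z\nn^{k\ell}\|$. Within each orthonormal system these vectors are independent and uniform on the sphere. By Lemma \ref{l:sph}, $\max_k\E\varepsilon_k\to0$, so Lemma \ref{l:conv} applies to the matrices (\ref{M}).

Let $Q_k$ be the orthogonal projection onto $\xx_k^\perp$. The unit vector in the direction of $\yy_\ell-\yy_k$ is
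$$
\ww^{k\ell}=\sqrt{\frac{1+\rho_d}2}\,\nn^{k\ell}-\sqrt{\frac{1-\rho_d}2}\,\yy_k,
\quad\text{so that}\quad
Q_k\vv^{k\ell}=\sqrt{\frac{1+\rho_d}2}\;\frac{Q_kZ\nn^{k\ell}}{\|Z\ww^{k\ell}\|}.
$$
The norms $\|Z\ww^{k\ell}\|$ and $\|Z\nn^{k\ell}\|$ tend to $1$ in probability. Since $\nn^{k\ell}\perp\yy_k$, the vector $Z\nn^{k\ell}$ is independent of $\xx_k$, and $\E\|(I-Q_k)Z\nn^{k\ell}\|^2=1/d$. By bounded convergence,
\begin{equation}\label{appr}
\E\|Q_k\vv^{k\ell}-\sqrt\theta\,\uu^{k\ell}\|\to0,
\end{equation}
and this expectation is the same for all pairs $k\sim\ell$.

Let $\Q$ be the block diagonal matrix with blocks $Q_k$. Because $\vv^{\ell k}=-\vv^{k\ell}$, the matrices $\Q\LL\Q$ and $\Q\A\Q$ are obtained from $\M(J_\cL)$ and $\M(J_\cA)$ by replacing every $\uu^{k\ell}$ with $Q_k\vv^{k\ell}$. By (\ref{appr}), the expected trace norms of
$$
\Q\LL\Q-\theta\M(J_\cL)\quad\text{and}\quad\Q\A\Q-\theta\M(J_\cA)
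$$
are $o(prD)=o(rd)$. By the resolvent identity, such a perturbation changes the Stieltjes transform at a fixed non-real point by $o(1)$ in mean. Finally, $\rank(I-\Q)=r=o(rd)$, so the factors $\Q$ can be removed.
\end{proof}

\noindent{\it End of the proof of Theorem \ref{t:3}.} It suffices to exhibit suitable configurations. Convergence in probability in Lemma \ref{l:proj} then allows us to select one realization for each $d$.

For (i), take the complete graph on an orthonormal basis of $\R^r$. This is a $0$-configuration of degree $r-1$. Up to a dilation of the points, Lemma \ref{l:proj} produces the random network described in the theorem.

For (ii) and (iii), we use Cayley graphs on groups of polynomial phases. These objects are known from other subjects. Quadratic phases are stabilizer states (see \cite{GMC} for the geometry of the binary case). The phases of higher degree are the non-classical polynomials of \cite{TZ}, and their Cayley graphs are relatives of the short code graphs of \cite{BGHMRS}.

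Let $\F$ be the field with $q$ elements. Let $\varphi$ be a function on $\F$ whose values are roots of unity, not all real, and whose mean is a number $\rho\in[0,1)$. Let $n$ be the least integer with $q^n\ge d\log^2d$, so that $n\sim\log d/\log q$. Choose a set $P\subset\F^n$ consisting of one non-zero vector from each line through the origin, and put
$$
g_a(t)=\varphi(a\cdot t),\qquad a\in P,\ t\in\F^n.
$$
Let $V$ be the finite group generated by these functions under pointwise multiplication. Its elements are unit vectors for the real scalar product $(\yy,\yy')=\Re\,q^{-n}\sum_t\yy(t)\overline{\yy'(t)}$. Join every $\yy\in V$ to $\yy g_a$ and to $\yy\overline{g_a}$, for all $a\in P$. Adjacent vectors have scalar product $\rho$.

If $a\ne a'$ and $t$ is uniform in $\F^n$, then $a\cdot t$ and $a'\cdot t$ are independent and uniform in $\F$. Hence each of the non-zero vectors $\yy(g_a-\rho)$, $\yy(\overline{g_a}-\rho)$ is orthogonal to each of $\yy(g_{a'}-\rho)$, $\yy(\overline{g_{a'}}-\rho)$. Also, $g_a\neq\overline{g_a}$. The $2|P|$ neighbours of $\yy$ are therefore distinct, and we have a $\rho$-configuration with
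$$
r=|V|,\qquad D=2|P|\ge2q^{-1}d\log^2d.
$$
It remains to choose $\varphi$ and to bound $|V|$.

Suppose that $q$ is odd, and let $\psi$ be a non-trivial additive character of $\F$. The square of the Gauss sum $\sum_s\psi(s^2)$ is $\pm q$. So, for a suitable fourth root of unity $\zeta$, the function $\varphi(s)=\zeta\psi(s^2)$ has mean $\rho=q^{-1/2}$. It is not constant, and the ratio of two different values is a non-trivial root of unity of odd order. Thus its values are not all real. Every element of $V$ is a fourth root of unity times $\psi$ of a quadratic form in $t$. Hence $r\le4q^{n(n+1)/2}$, and
\begin{equation}\label{size}
\log r\le(1+o(1))\frac{\log^2d}{2\log q}.
\end{equation}
This proves (ii) for odd $q$.

Suppose that $q=2$. For an integer $j\ge2$, take
$$
\varphi(s)=\exp\big(\mathrm i\pi2^{-j}(-1)^s\big),\qquad\rho=\cos(\pi2^{-j}).
$$
Identify $\F$ with $\{0,1\}$. Then $(-1)^{a\cdot t}=\prod_{k:\,a_k=1}(1-2t_k)$, so every element of $V$ has the form
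$$
\exp\Big(\mathrm i\pi2^{-j}\sum_{I\subset\{1,\dots,n\}}c_I\,2^{|I|}\prod_{k\in I}t_k\Big),\qquad c_I\in\mathbb Z.
$$
The terms with $|I|>j$ have no effect, and for $|I|\le j$ only the residue of $c_I$ modulo $2^{j+1-|I|}$ matters. Consequently,
$$
\log_2r\le\sum_{k=0}^j(j+1-k)\binom nk.
$$
For $j=2$ we get $\rho=2^{-1/2}$ and $\log_2r\le\binom n2+2n+3$. This gives (\ref{size}) with $q=2$ and completes (ii). For (iii), take $j=\lfloor\omega_d/2\rfloor$. Then $\rho\to1$, so $\theta=1$, and for large $d$
$$
\log r\le(j+1)(n+1)^j\le(4\log d)^j\le(\log d)^{\omega_d}.
$$
Theorem \ref{t:3} is proved. \qed

\end{document}
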